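# Undecidability of State-Feedback Stabilization of Semi-Markov Jump Linear Systems with Light-Tailed Sojourn Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a continuous-time semi-Markov jump linear system can be stabilized in mean square by state feedback with one constant gain per mode. For exponential sojourn times, linear matrix inequalities settle this question exactly. We show that it is undecidable for every fixed sojourn-time distribution whose exponential moments are all finite. This covers all bounded distributions and all Weibull distributions with shape parameter greater than one, and it holds for single-input systems with fixed numbers of states and modes. We also show that, for every non-exponential distribution with some finite exponential moment, the problem is hard for the existential theory of the reals. It is complete for that class if the distribution is, in addition, of phase type with rational parameters. We illustrate the construction with the uniform distribution.

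## 1. Introduction

For Markov jump linear systems, mean-square stabilizability by mode-dependent state feedback is equivalent to the feasibility of linear matrix inequalities (LMIs) [1]. These systems have exponential sojourn times. Semi-Markov jump linear systems remove that restriction, and their stability analysis is well understood. If the sojourn times are bounded, the stability of a given closed loop is determined by the spectral radius of one matrix [2, 3].

Synthesis is less well understood. The LMI designs in [4, 5] give sufficient conditions. Phase-type sojourn times lead to Markov models with unobserved phases [6, 7], and [7] obtains optimal time-varying gains on a finite horizon. Testable conditions for a special class of discrete-time distributions appear in [8]. Zhao, Ogura, and Sugimoto [9] attribute the conservatism of existing designs to approximations of the non-exponential distributions. They remove it, by convex optimization, for the mean stability of positive systems with posynomial parametrizations and bounded sojourn times. This raises the question of whether state feedback also admits an exact design method.

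In this paper, we show that no terminating algorithm provides one. Mean-square stabilizability by constant mode-dependent gains is undecidable for *each* sojourn-time distribution whose exponential moments are all finite, and in particular under the boundedness assumption of [9]. The controller observes the whole state and the current mode, and its gains are unconstrained. We also prove that the problem is hard for the existential theory of the reals, $\exists\mathbb R$, for each non-exponential distribution with some finite exponential moment.

We know of no earlier complexity lower bound for this problem. For deterministic systems, stabilization with bounded gains is NP-hard [10]. Static output-feedback stabilization was recently shown to be NP-hard [11, 12, 13] and $\exists\mathbb R$-complete [14], but it remains decidable. Boundedness under arbitrary switching is undecidable [15, 16], but there the difficulty lies in the analysis of a given system.

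Encoding integers by oscillations goes back to Richardson [17], and Hilbert's tenth problem was applied to matrix-exponential equations in [18]. In our problem, the oscillations are averaged over the sojourn time and the controller cannot be told which gains to use. The proof has to overcome both obstacles. Its starting point, Lemma 11, is related to Strotz's observation that only exponential discounting is time-consistent [19].

Section 2 formulates the problem and states the results. Section 3 contains the proofs, and Section 4 gives an example.

### Notations

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard unit vectors, and $\rho$ for the spectral radius. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2$ norm of a function. We put $\partial=d/dt$ and $y^\sharp=(y,y')^\top$. Throughout, $\tau$ is a random variable with distribution $\mu$ on $(0,\infty)$, and
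$$F(z)=E[e^{z\tau}],\qquad \mu_2=E[\tau^2].$$

## 2. Main results

Consider the system
$$\Sigma:\quad \frac{dx}{dt}=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad u=K_{\sigma(t)}x,\qquad x(0)=x_0\in\mathbb R^n .$$
Here $\sigma$ is a semi-Markov process on $\{1,\dots,N\}$. Its embedded Markov chain has a transition matrix $P$ with zero diagonal. Its sojourn times are independent of each other and of the chain, and all have distribution $\mu$.

**Definition 1.** The system $\Sigma$ is *exponentially mean-square stable* if there are $\alpha,\beta>0$ such that $E|x(t)|^2\le\alpha e^{-\beta t}|x_0|^2$ for all $t$, $x_0$, and $\sigma(0)$. It is *stochastically stable* if $\int_0^\infty E|x(t)|^2dt<\infty$ for all $x_0$ and $\sigma(0)$.

The distribution $\mu$ is fixed and is not part of the input of the following problem.

**Problem 2 (Stabilizability).** Given rational matrices $P$, $A_i$, and $B_i$, decide whether there are real matrices $K_1,\dots,K_N$ that make $\Sigma$ exponentially mean-square stable.

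**Assumption 3 (Light tails).** $F(L)<\infty$ for every real $L$.

**Remark 4.** Assumption 3 holds for all bounded distributions, including the deterministic, uniform, and truncated Weibull ones. It also holds for untruncated Weibull distributions with shape parameter greater than one. No density or computability of $\mu$ is required.

**Theorem 5.** *Suppose that Assumption 3 holds. Then there exist integers $n$ and $N$, an irreducible rational matrix $P$, and vectors $B_1,\dots,B_N\in\{0,1\}^n$ for which Problem 2, with input $A_1,\dots,A_N$, is undecidable.*

*The same is true with stochastic stability in place of exponential mean-square stability. Both statements remain true for instances that can be exponentially stabilized by gains depending polynomially on the time since the last jump.*

The following consequence applies in particular to linear and bilinear matrix inequalities. It allows their coefficients to involve constants such as moments of $\mu$.

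**Corollary 6.** *Suppose that Assumption 3 holds, and fix finitely many computable real numbers. No algorithm converts each instance of Problem 2 into an equivalent real feasibility problem consisting of finitely many polynomial equations and inequalities, with coefficients that are rational polynomials in these numbers.*

Our second theorem needs a weaker tail condition. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to real polynomial feasibility. It contains NP.

**Theorem 7.** *Suppose that $\mu$ is not exponential and that $F(\varepsilon)<\infty$ for some $\varepsilon>0$. Then Problem 2 is $\exists\mathbb R$-hard, even for single-input systems. If $\mu$ is moreover of phase type with rational parameters, then Problem 2 is $\exists\mathbb R$-complete.*

Since $\exists\mathbb R$ problems are decidable, Assumption 3 cannot be replaced in Theorem 5 by the hypothesis of Theorem 7.

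## 3. Proof

We introduce an intermediate problem about mean responses of a triple integrator. We then reduce it to Problem 2 and encode Diophantine equations in it. The reductions use finitely many rational constants that depend only on $\mu$. Since $\mu$ is fixed, these constants can be built into the algorithms.

### 3.1 Families of tests

For $\kappa\in\mathbb R^3$, let $\mathcal U(\kappa)$ be the four-dimensional space of functions $y$ for which $y'''-\kappa_2y''-\kappa_1y'-\kappa_0y$ is constant.

**Definition 8.** A *family of tests* with parameter $\theta\in\mathbb R^\ell$ consists of

- a polynomial $W(\theta)\ge1$;
- finitely many quadratics $q_j(z)=z^2+b_j(\theta)z+c_j(\theta)$;
- for $a=1,\dots,S$, an index $j_a$, a vector $\xi_a\in\mathbb Q^4$, a scalar $\psi_a(\theta)$, and a row vector $\chi_a(\theta)\in\mathbb R^{1\times2}$.

All functions of $\theta$ are polynomials with rational coefficients. Whenever the expectations exist, put
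$$\mathcal I_jy=\bigl(y(0),\,y'(0),\,y''(0),\,E[(q_j(\partial)y)(\tau)]\bigr)^\top,\qquad \mathcal Oy=E[y^\sharp(\tau)].$$
Let $y_a$ solve $q_{j_a}(\partial)y_a=\xi_{a4}$ with $y_a^\sharp(0)=(\xi_{a1},\xi_{a2})^\top$.

The family is *strictly solvable* if, for some $\theta$,
$$\psi_a+\chi_a\mathcal Oy_a<0\qquad\text{for all }a.$$
It is *weakly solvable* if there are $\theta$ and vectors $\kappa^j\in\mathbb R^3$ such that each test $a$ admits a function $y\in\mathcal U(\kappa^{j_a})$ with
$$W\,|\mathcal I_{j_a}y-\xi_a|\le1,\qquad \psi_a+\chi_a\mathcal Oy\le1. \tag{1}$$

A *scalar test* has $j_a=1$, $\xi_a=0$, and $\chi_a=0$. It requires $\psi_a<0$ in the strict sense and $\psi_a\le1$ in the weak sense.

**Proposition 9.** *Let $\mu$ satisfy the hypothesis of Theorem 7. From a family of tests one can compute a single-input instance of Problem 2, with $P$ irreducible, such that the following hold.*

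1. *If some gains make the instance stochastically stable, then the family is weakly solvable.*
2. *Suppose that Assumption 3 holds or that all $q_j=z^2$. If the family is strictly solvable, then some gains make the instance exponentially mean-square stable.*
3. *The instance can always be exponentially stabilized by gains that are polynomial in the time since the last jump.*

*The data $n$, $N$, $P$, and $B_i\in\{0,1\}^n$ depend only on $\mu$, $\ell$, the list $(j_a)$, and a given bound on the degrees. For bounded degrees, the construction takes polynomial time.*

**Proposition 10.** *Suppose that Assumption 3 holds. From an integer polynomial $\Pi$ in $d\ge1$ unknowns, of degree at most $p\ge1$, one can compute a family of tests with the following properties. If $\Pi$ has an integer zero, the family is strictly solvable. If the family is weakly solvable, $\Pi$ has an integer zero. The number $\ell$, the list $(j_a)$, and a bound on the degrees depend only on $d$ and $p$.*

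### 3.2 Proof of Proposition 9

The first lemma is the only place in this subsection where we use that $\mu$ is not exponential. Let $\mathcal H=L^2(\mu;\mathbb R^2)$, and regard $e_1,e_2$ as constant functions. Let $\mathcal E$ be the set of real exponential polynomials $y$ with $y^\sharp(0)=0$ and $y^\sharp\in\mathcal H$.

**Lemma 11.** *There are polynomials $Y_1,Y_2\in\mathcal E$ with rational coefficients and a number $J_1$ such that, for all $y\in\mathcal E$ and $a_1,a_2\in\mathbb R$,*
$$J:=\sum_{i=1}^2\|Y_i^\sharp-e_i\|^2<J_1\le\sum_{i=1}^2\|a_iy^\sharp-e_i\|^2 .$$

*Proof.* Let $\mathcal Y$ be the closure in $\mathcal H$ of the $y^\sharp$ with $y\in\mathcal E$ a polynomial. We first show that $y^\sharp\in\mathcal Y$ for every $y\in\mathcal E$, working in the complexification.

The map $\lambda\mapsto(e^{\lambda t}-1-\lambda t)^\sharp\in\mathcal H$ is holomorphic for $\operatorname{Re}\lambda<\varepsilon/2$. Near $\lambda=0$, its Taylor series shows that it takes values in $\mathcal Y$. By the identity theorem, it and its $\lambda$-derivatives do so on the whole half-plane. For large real $s$, the function $(e^{-st}y)^\sharp$ is a linear combination of such values, so it lies in $\mathcal Y$. It depends holomorphically on $s$ for $\operatorname{Re}s>0$, and it tends to $y^\sharp$ as $s\downarrow0$. Hence $y^\sharp\in\mathcal Y$.

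Let $\phi_i$ be the orthogonal projection of $e_i$ onto $\mathcal Y$. Suppose that $\phi_1,\phi_2$ are linearly dependent. Testing a dependence against $(t^k)^\sharp$ gives $E\tau^k=ck\,E\tau^{k-1}$ for all $k\ge2$ and some $c>0$. Then $F(z)=1+zE\tau/(1-cz)$ near zero, and by continuation for all $z<0$. Since $F(-\infty)=0$, we get $E\tau=c$. Thus $\mu$ is exponential, a contradiction.

The Gram matrix of $\phi_1,\phi_2$ therefore has eigenvalues $\lambda_1\ge\lambda_2>0$. The right-hand sum in the lemma is at least $J_1:=2-\lambda_1$, whereas $\sum_i\|\phi_i-e_i\|^2=2-\lambda_1-\lambda_2<J_1$. It remains to approximate $\phi_i$ by $Y_i^\sharp$. ∎

Fix rational numbers $\gamma_0>0$ and $0<c_0<J_1$ such that
$$\gamma_0^2\mu_2^2J<8\le\gamma_0^2\mu_2^2\bigl(\sqrt{J_1}-\sqrt{c_0}\bigr)^2. \tag{2}$$
Choose a nilpotent shift matrix $\mathcal N$ and rational vectors $\mathbf y_i$ with $e_1^\top e^{\mathcal Nt}\mathbf y_i=Y_i''(t)$.

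**The state.** Repeating tests if necessary, assume that $\Lambda=\sqrt{8S}$ is an integer, so that $S\ge2$. Discard any unused $q_j$. The state is divided into the following registers:

- $m=(m_0,\dots,m_S)$, $\hat m\in\mathbb R^S$, $\eta\in\mathbb R^3$, and $r\in\mathbb R$, which together form a vector $v$;
- a scratch vector $w$;
- $\zeta,\bar\zeta\in\mathbb R^2$;
- a matrix $X$ with as many rows as $\mathcal N$ and with columns indexed by $0,\dots,\ell+2$.

Introduce two further parameters $\vartheta$ and $M$, and put
$$k=(\theta,\vartheta,M),\qquad V=1+\vartheta^2,\qquad h=(1+|\theta|^2+\vartheta^2)^{1/2}.$$
Define polynomial matrices $R_a$ and $R'_j$ in $(\theta,\vartheta)$ by
$$R_av=WV\bigl(\hat m_a-\Lambda m_a,\ \ (\eta,r)-\hat m_a\xi_a\bigr),$$
$$R_j'v=\Bigl(W(\eta_3+b_j\eta_2+c_j\eta_1-r),\ \ \bigl[V(m_a-\hat m_a)-\psi_a\hat m_a-\chi_a(\eta_1,\eta_2)^\top\bigr]_{a=1}^S\Bigr).$$
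Let $D$ be an even bound on their degrees. The next lemma is a weighted version of the usual linearization of a matrix polynomial.

**Lemma 12.** *For each of these matrices $R$, one can compute a rational $c_R>0$ and a matrix $\mathcal L_R(k)$, affine in $k$, with the following properties.*

1. *If $M=h^D$, there is a vector $w$, depending linearly on $v$, such that $\mathcal L_R(k)(v,w)$ consists of $MRv$ and zeros.*
2. *For all $k$, $v$, and $w$, the norm $|\mathcal L_R(k)(v,w)|$ is at least $c_R|Rv|$ if $M\ge h^D/2$, and at least $c_R|m|$ otherwise.*

*Proof.* Expand in monomials:
$$\bigl(MRv,\ (M-h^D)m\bigr)=\sum_{|\alpha|\le D}(\theta,\vartheta)^\alpha C_\alpha\,(v,Mv).$$
Let $w$ have one block $w_\alpha$ for each multi-index $\alpha$. For each $\alpha\neq0$, choose $l$ with $\alpha_l>0$. Let $\mathcal L_R(k)(v,w)$ consist of
$$w_0-(v,Mv),\qquad w_\alpha-k_lw_{\alpha-e_l}\quad(\alpha\ne0),\qquad \sum_\alpha C_\alpha w_\alpha .$$
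The choice $w_\alpha=(\theta,\vartheta)^\alpha(v,Mv)$ proves the first claim.

Let $\epsilon=|\mathcal L_R(k)(v,w)|$. By induction, $|w_\alpha-(\theta,\vartheta)^\alpha(v,Mv)|\le(|\alpha|+1)h^{|\alpha|}\epsilon$. Hence $|(MRv,(M-h^D)m)|\le Ch^D\epsilon$ for any rational $C\ge1+(D+1)\sum_\alpha\|C_\alpha\|$. The second claim follows with $c_R=1/(2C)$. ∎

Let $I_R$ be the number of rows of $\mathcal L_R$. Write the $\iota$th entry of $\mathcal L_R(k)(v,w)$ as $(1,k)\,T_{R,\iota}(v,w)$, where $T_{R,\iota}$ is a constant rational matrix. Choose a rational $\gamma$ such that
$$\gamma^2\mu_2^2c_0c_R^2\ge16\,S\,I_R\qquad\text{for all }R. \tag{3}$$

**The modes.** We use four kinds of operation. In each of them, the registers not mentioned are constant.

- *Write* a register. For each of its coordinates in turn, there is one mode in which the derivative of that coordinate is $u$.
- *Add* a linear function of some registers to other registers. This is one mode with $B=0$, in which that function is the derivative. The actual increment is the function multiplied by the sojourn time.
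- *Run $j$.* This is the mode $\dot\eta=(\eta_2,\eta_3,u)$.
- *Compare.* This is the mode $\dot\zeta=(\zeta_2,u)$, $\dot X=\mathcal NX$.

The embedded chain repeats the following cycle. Indices $i\in\{1,2\}$, signs $s=\pm1$, and rows $\iota$ are drawn uniformly, and each outcome leads to its own mode.

- **Start.** Write all registers except $m$. Go to Calibration with probability $1/2$, and to Test $a$ with probability $1/(2S)$ for each $a$.
- **Calibration.** Draw $i,s$. In one mode, add $sm_0\mathbf y_ie_0^\top$ to $X$ and $sm_0e_i$ to $\bar\zeta$. Go to Report.
- **Test $a$.** Write $(\hat m,\eta,r)$. Go to Audit $R_a$ or to Stage $j_a$, each with probability $1/2$.
- **Stage $j$.** Run $j$, then write $m$. Go to Audit $R_j'$ or to Start, each with probability $1/2$.
- **Audit $R$.** Write $w$. Draw $\iota,i,s$, and add $s\,\mathbf y_i\,(T_{R,\iota}(v,w))^\top$ to $X$. Go to Report.
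- **Report.** Compare, then write $m$. Draw $i,s$, and add $s(\zeta_i-\bar\zeta_i)(\gamma_0,\gamma,\dots,\gamma)$ to $m$. Go to Start.

Each listed operation uses its own modes. There is only one Compare mode and only one Run $j$ mode for each $j$, so their gains are shared by all paths through them. The chain is irreducible, and a cycle contains a bounded number of jumps. The last two sentences of Proposition 9 follow from this description.

We write $m^+$ for the value of $m$ at the end of a cycle.

**Proof of part 1.** Fix gains that make the system stochastically stable. The mode after Compare holds $\zeta$ constant, and the mode after Run $j$ holds $\eta$ constant. Hence $\zeta$ and $\eta$ have finite second moments at the ends of Compare and Run $j$, respectively, from every initial state. Moreover,
$$\text{no index }a\text{ satisfies }E(m_a^+)^2\ge m_a^2\text{ for all states at the start of a cycle.} \tag{4}$$
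Otherwise, start with $m_a=1$. The first mode of every cycle holds $m$ constant, so each cycle would contribute at least $E\tau$ to $\int E|x|^2dt$.

We repeatedly use that $E|f+sg|^2\ge E|g|^2$ when $s$ is a uniform sign independent of $(f,g)$. This makes the bounds below independent of the earlier contents of the registers.

*The Compare gain defines the parameters.* Let $Y_i[\xi]\in\mathcal H$ be the trajectory of $\zeta$ in the closed-loop Compare mode, started from $X=\mathbf y_i\xi^\top$ with all other registers zero. Define the positive semidefinite quadratic form
$$\Omega(\xi)=\sum_i\|Y_i[\xi]\|^2 .$$
The register $\bar\zeta$ contributes only a constant to $u$. Therefore the responses of $\zeta$ to $\bar\zeta=e_1$ and $\bar\zeta=e_2$ are multiples $a_1y^\sharp$ and $a_2y^\sharp$ of a single function, with $y\in\mathcal E$. Averaging over the two signs on the Calibration path gives
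$$E(m_0^+)^2\ge\frac{\gamma_0^2\mu_2^2}{8}\,m_0^2\sum_i\bigl\|Y_i[e_0]+a_iy^\sharp-e_i\bigr\|^2 .$$
If $\Omega(e_0)<c_0$, Lemma 11 and the triangle inequality bound the sum below by $(\sqrt{J_1}-\sqrt{c_0})^2$. This contradicts (2) and (4), so $\Omega(e_0)\ge c_0$.

Using the bilinear form of $\Omega$, define $k_l=\Omega(e_0,e_l)/\Omega(e_0)$ for $l\ge1$. This fixes $k=(\theta,\vartheta,M)$. By the Cauchy–Schwarz inequality,
$$\Omega(\xi)\ge c_0\bigl((1,k)\xi\bigr)^2 .$$

*Audits penalize violations.* Condition on the state just after $w$ is written in Audit $R$. Averaging over the signs gives, for $a\ge1$,
$$E(m_a^+)^2\ge\frac{\gamma^2\mu_2^2}{4I_R}\sum_\iota\Omega\bigl(T_{R,\iota}(v,w)\bigr)\ge\frac{\gamma^2\mu_2^2c_0}{4I_R}\,|\mathcal L_R(k)(v,w)|^2 .$$
If $M<h^D/2$, Lemma 12 and (3) show that this is at least $4S|m|^2$. Audit $R_1$ is reached with probability $1/(4S)$ and with $m$ unchanged, which contradicts (4). Thus $M\ge h^D/2$, and every audit yields
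$$E(m_a^+)^2\ge4S|Rv|^2\ge8|Rv|^2\qquad(a\ge1). \tag{5}$$

*Every test is passed.* Let $\kappa^j$ be the gain on $\eta$ in Run $j$. Suppose that some test $a$ admits no $y$ satisfying (1), and put $j=j_a$. We contradict (4) for this $a$. By homogeneity, we may start the cycle with $\Lambda m_a=1$.

Condition on the full state after the write in Test $a$, and let $v$ be the corresponding part of it. Let $v'$ be the random value after the write in Stage $j$. The paths through Audit $R_a$, through Audit $R'_j$, and directly to Start have probabilities $1/(4S)$, $1/(8S)$, and $1/(8S)$. Since $m_a^2=1/(8S)$, it suffices by (5) to prove
$$U:=8|R_av|^2+8E|R_j'v'|^2+E(m_a')^2\ge1 .$$

Assume that $U<1$. Then $|R_av|+E|R'_jv'|<1/2$, and in particular $\hat m_a>1/2$. During Run $j$ all registers except $\eta$ are constant, so $y=\eta_1(\cdot)/\hat m_a$ belongs to $\mathcal U(\kappa^j)$. Furthermore,
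$$W|\mathcal I_jy-\xi_a|\le\bigl(|R_av|+E|R_j'v'|\bigr)/\hat m_a\le1 .$$
As (1) fails, we must have $\psi_a+\chi_a\mathcal Oy>1$. Put
$$\epsilon_1=V(\hat m_a-1),\qquad \epsilon_2=V(Em_a'-\hat m_a)-\hat m_a(\psi_a+\chi_a\mathcal Oy).$$
Then $\epsilon_1^2\le|R_av|^2$, $\epsilon_2^2\le E|R'_jv'|^2$, and $Em_a'\ge1+(\epsilon_1+\epsilon_2+\tfrac12)/V$. Using $E(m_a')^2\ge2Em_a'-1$, we obtain
$$U\ge1+\frac1V+\sum_{l=1}^2\Bigl(8\epsilon_l^2+\frac{2\epsilon_l}{V}\Bigr)\ge1+\frac1V-\frac1{4V^2}>1 .$$
This contradiction proves part 1.

**Proof of part 2.** Let $\theta$ solve the family strictly. Let $\vartheta$ be large, and put $M=h^D$. In Compare, use
$$u=e_1^\top X(1,k)^\top,$$
so that $Y_i[\xi]=((1,k)\xi)\,Y_i^\sharp$. In Run $j$, put $\delta=\eta_3+b_j\eta_2+c_j\eta_1-r$ and use
$$u=-b_j\eta_3-c_j\eta_2-\varrho\delta,$$
so that $\dot\delta=-\varrho\delta$.

We first replace the writes by the following exact assignments.

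- In Start and Report, write zeros.
- In Test $a$, write $\hat m=\Lambda m_ae_a$ and $(\eta,r)=\Lambda m_a\xi_a$.
- In Stage $j$, write $m_0=0$ and $m_b=\hat m_b+(\psi_b\hat m_b+\chi_b(\eta_1,\eta_2)^\top)/V$ for $1\le b\le S$.
- In an audit, write the vector $w$ of Lemma 12(1).

Each target is a linear function of registers that are not being written. On each path, $m^+$ depends on only one coordinate of $m$. Hence
$$E(m_b^+)^2=\sum_a\Gamma_{ba}m_a^2$$
for a nonnegative matrix $\Gamma$. Its column $0$ does not depend on $\varrho$, and $\Gamma_{00}=\gamma_0^2\mu_2^2J/8<1$.

Now consider Test $a$. Audit $R_a$ gives $m^+=0$. In Audit $R'_j$, the only possibly nonzero entry of $\mathcal L_{R_j'}(k)(v,w)$ is $MW\delta(0)e^{-\varrho\tau}$, which tends to zero in mean square as $\varrho\to\infty$. By variation of constants, $(\eta_1,\eta_2)^\top$ tends to $\Lambda m_ay_a^\sharp$ in $\mathcal H$. Thus, for $a\ge1$,
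$$\Gamma_{0a}\to0,\qquad \sum_{b\ge1}\Gamma_{ba}\to1+\frac2V\bigl(\psi_a+\chi_a\mathcal Oy_a\bigr)+O(V^{-2}),$$
where the implied constant depends only on the family, $\mu$, and $\theta$. Fix $\vartheta$ so large that all these sums are less than one. The limit of $\Gamma$ is then block triangular with spectral radius less than one. Fix $\varrho$ so that $\rho(\Gamma)<1$.

Let $\Phi$ be the random transition matrix of one cycle. With exact assignments, $\Phi x$ depends only on $m$, so $\rho(\Gamma)<1$ implies $\rho(E[\Phi\otimes\Phi])<1$. We implement an assignment $x_l\leftarrow f(x)$ by the feedback $u=-\varrho'(x_l-f(x))$. Its transition matrix is uniformly bounded and converges to the assignment as $\varrho'\to\infty$. By dominated convergence, $\rho(E[\Phi\otimes\Phi])<1$ for large $\varrho'$.

For small $\beta>0$, every closed-loop matrix $\bar A$ satisfies
$$E\sup_{t\le\tau}\|e^{(\bar A+\beta I)t}\|^2<\infty .$$
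This is immediate under Assumption 3. If all $q_j=z^2$, it holds because each $e^{\bar At}$ grows at most polynomially. By dominated convergence again, the spectral radius stays below one for $\tilde x(t)=e^{\beta t}x(t)$ when $\beta$ is small.

The cycles are independent and identically distributed, and they have boundedly many jumps. If $T_l$ are their starting times, it follows that
$$E\sup_t|\tilde x(t)|^2\le C\sum_lE|\tilde x(T_l)|^2\le C'|x_0|^2 .$$
Any other initial mode reaches Start in boundedly many jumps. This proves part 2.

**Proof of part 3.** In Compare, use $u=Y_1''(t)\bar\zeta_1+Y_2''(t)\bar\zeta_2$, where $t$ is the time since the last jump. Use $u=0$ in each Run mode, and write zeros everywhere. Then $\Gamma_{00}$ is as before, and all other columns of $\Gamma$ vanish. The last two paragraphs of the proof of part 2 apply, because all transition matrices grow at most polynomially. ∎

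### 3.3 Proof of Proposition 10

Let $E_L$ and $\Pr_L$ refer to the tilted distribution $e^{Lt}\mu(dt)/F(L)$. The next lemma shows that tilting can make the sojourn time almost deterministic. Its proof is in the spirit of Borel's growth lemma.

**Lemma 13.** *Under Assumption 3, there is a sequence of pairs $(L,\omega)$ with $L\to\infty$ and $\omega>0$ along which $E_Le^{2\omega\tau}\le e^{2\pi}$ and $\omega\tau\to\pi$ in $\Pr_L$-probability.*

*Proof.* The function $\log F$ is finite, convex, increasing, and unbounded. Define $L_l$ by $F(L_l)=e^{\pi l}$. The gaps $d_l=L_{l+1}-L_l$ are nonincreasing and have a divergent sum. Hence $d_{l+1}/d_l\to1$ along a subsequence.

Take $L=L_l$ and $\omega=d_{l+1}$. Since $L+2\omega\le L_{l+2}$, we have $E_Le^{2\omega\tau}\le e^{2\pi}$. On $[L_l,L_{l+1}]$, the slope of $\log F$ is at most $\pi/d_{l+1}$. Therefore
$$E_Le^{\omega\tau}\ge\exp\bigl(\pi-\pi(d_l/d_{l+1}-1)\bigr),$$
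and the right-hand side tends to $e^\pi$ along the subsequence. It follows that $E_L(e^{\omega\tau}-e^\pi)^2\to0$. ∎

**The family.** Let $B\ge1$ be an integer bounding the sum of the absolute values of the coefficients of $\Pi$. The parameter $\theta$ consists of $\nu\in\mathbb R^d$, two numbers $L,\omega$, numbers $g_{j0},g_{j1}$ for $1\le j\le d+2$, and a spare number $\theta_*$. Put
$$Z=27(d+1)p^2B^2(2+2|\nu|^2)^p,\qquad H=Z+|\theta|^2,\qquad W=H^{\ell_0},$$
where $\ell_0$ is an absolute constant chosen in Lemma 14. Note that $H\ge108$ and that $H$ bounds every parameter.

With $i=\sqrt{-1}$, let $s_j=L+2i\nu_j\omega$ for $j\le d$, and let $s_{d+1}=L+i\omega$. Define
$$q_j=(z-s_j)(z-\bar s_j)\quad(j\le d+1),\qquad q_{d+2}=(z-L)(z-L-2\omega).$$
For each $j$, put
$$Q_j=\begin{bmatrix}0&1\\-c_j&-b_j\end{bmatrix},\qquad G_j=g_{j0}I+g_{j1}Q_j,\qquad\Theta_j=I+Q_jG_j,$$
$$\Psi_j=\begin{bmatrix}\Theta_j&0&G_je_2\end{bmatrix}\in\mathbb R^{2\times4},\qquad\Delta_j=\det\begin{bmatrix}G_je_2&\Theta_je_2\end{bmatrix},\qquad f_j(z)=1+z(g_{j0}+g_{j1}z).$$
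We abbreviate $f_0=f_{d+2}(L)$ and $f_+=f_{d+2}(L+2\omega)$.

For each $j$, each unit vector $\xi\in\mathbb R^4$ of the standard basis, each $l\in\{1,2\}$, and each sign, include the test with index $j$, vector $\xi$, and
$$\psi+\chi\,\mathcal Oy=\pm W(\mathcal Oy-\Psi_j\xi)_l-1. \tag{6}$$
Also include the scalar tests
$$2-L,\qquad 2-H\omega,\qquad 2-H\Delta_j^2\quad(j\le d+2), \tag{7}$$
$$f_+-600f_0,\qquad Z\bigl(f_0-\operatorname{Re}f_j(s_j)\bigr)-f_0\quad(j\le d),\qquad Z\bigl(f_0+\operatorname{Re}f_{d+1}(s_{d+1})\bigr)-f_0, \tag{8}$$
$$9\,\Pi(\nu)^2-1. \tag{9}$$

**An integer zero gives strict solvability.** Let $\nu\in\mathbb Z^d$ be a zero of $\Pi$. For given $(L,\omega)$, the Cayley–Hamilton theorem lets us choose $g_{j0},g_{j1}$ so that
$$G_j=E\int_0^\tau e^{Q_jt}dt .$$
Then $\Theta_j=Ee^{Q_j\tau}$, and $f_j=F$ at the roots of $q_j$. Also $\mathcal Oy_a=\Psi_{j_a}\xi_a$, so each test (6) has the value $-1$.

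After division by $F(L)$, the expressions (8) become
$$E_Le^{2\omega\tau}-600,\qquad ZE_L(1-\cos2\nu_j\omega\tau)-1,\qquad ZE_L(1+\cos\omega\tau)-1 .$$
Since $e^{2\pi}<600$, Lemma 13 provides $L>2$ and $\omega>0$ for which they are all negative. This property is open in $(L,\omega)$.

With this choice of $G_j$, each $\Delta_j$ is a real-analytic function of $(L,\omega)$. At $\omega=0$, the matrix $Q_j-LI$ is nilpotent, and a direct calculation gives
$$\Delta_j=F_1'(L)F(L)-F_1(L)F'(L),\qquad F_1(z)=\frac{F(z)-1}{z}.$$
If this vanished identically, we would have $F_1=(E\tau)F$, that is, $F(z)(1-zE\tau)=1$. This is impossible at $z=1/E\tau$. We can therefore perturb $(L,\omega)$ so that all $\Delta_j\ne0$. A large $\theta_*$ now makes the expressions (7) negative, and (9) equals $-1$.

**Weak solvability gives an integer zero.** Fix a weak solution. By (7),
$$L\ge1,\qquad\omega\ge1/H,\qquad|\Delta_j|\ge1/H .$$
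The next lemma shows that the numbers $f_j(s)$ must be accurate, although there is no bound on the gains $\kappa^j$.

**Lemma 14.** *For a suitable absolute constant $\ell_0$, every weak solution satisfies $F(L+\omega)\le f_++H^{-2}$. It also satisfies $|F(s)-f_j(s)|\le H^{-2}$ for each $j$ and each root $s$ of $q_j$ with real part $L$.*

*Proof.* In this proof, $O(\epsilon)$ denotes a quantity bounded by $H^C\epsilon$, where $C$ is an absolute constant independent of $\ell_0$. We take $\ell_0$ large, fix $j$, and omit it from the notation.

*Step 1: the tests determine the mean response.* The image of $\mathcal I$ on $\mathcal U(\kappa)$ contains vectors within $1/W$ of $e_1,\dots,e_4$. Hence $\mathcal I$ is a bijection onto $\mathbb R^4$. Put $\tilde\Psi=\mathcal O\mathcal I^{-1}$. By (1) and (6), every entry of $\tilde\Psi-\Psi$ has absolute value at most $(2+\|\tilde\Psi\|)/W$. Since $\|\tilde\Psi\|\le\|\Psi\|+\|\tilde\Psi-\Psi\|$, it follows that
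$$\tilde\Psi=\Psi+O(1/W).$$
We extend all these maps to complex-valued functions.

*Step 2: the mean response determines the characteristic polynomial.* Let $y_*=\mathcal I^{-1}e_4$. This function is nonzero and has zero initial data, so it solves the differential equation with a nonzero constant. Thus there is a multiple $\tilde q$ of $z^3-\kappa_2z^2-\kappa_1z-\kappa_0$ such that $\tilde q(\partial)y_*=1$.

Let $s$ be a root of $q$, and let $|z-s|\le1/2$. Then $|z|\ge1/2$. Put $y_z=\mathcal I^{-1}(1,z,z^2,0)^\top$, and let $c$ be the constant $\tilde q(\partial)y_z$. We have
$$y_z'-zy_z=-zc\,y_*+\bigl(c-\tilde q(z)\bigr)y_*'. \tag{10}$$
Indeed, $\tilde q(\partial)$ maps both sides to $-zc$, and their derivatives of orders $0,1,2$ agree at zero.

For every $y\in\mathcal U(\kappa)$, we have $\mathcal O(y')=Q\,\mathcal Oy+(\mathcal Iy)_4e_2$. Also, $Q$ commutes with $\Theta$, and $(Q-zI)(1,z)^\top=-q(z)e_2$. Step 1 therefore gives
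$$\mathcal Oy_*=Ge_2+O(1/W),\qquad\mathcal O(y_*')=\Theta e_2+O(1/W),$$
$$\mathcal O(y_z'-zy_z)=-q(z)\Theta e_2+O(1/W).$$
Applying $\mathcal O$ to (10), we obtain
$$-zc\,\mathcal Oy_*+\bigl(c-\tilde q(z)+q(z)\bigr)\mathcal O(y_*')=O(1/W).$$
The matrix with columns $\mathcal Oy_*$ and $\mathcal O(y_*')$ has determinant $\Delta+O(1/W)$, so its inverse is $O(1)$. Both coefficients above are consequently $O(1/W)$, and
$$\tilde q(z)=q(z)+O(1/W)\qquad(|z-s|\le1/2).$$

*Step 3: there is a closed-loop pole near $s$.* Put $\epsilon=W^{-1/3}$. If the other root of $q$ is at distance at least $2\epsilon$ from $s$, then $|q|\ge\epsilon^2$ on the circle $|z-s|=\epsilon$. Otherwise the same bound holds on $|z-s|=3\epsilon$. By Rouché's theorem, $\tilde q$ has a root $\lambda$ with $|\lambda-s|\le3\epsilon\le\omega$.

For $j=d+2$, the first case applies. The disc then contains exactly one root of the real polynomial $\tilde q$, so $\lambda$ is real.

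*Step 4: evaluation of $F$.* The function $e^{\lambda t}$ belongs to the complexification of $\mathcal U(\kappa)$. The first row of $\mathcal O=\tilde\Psi\mathcal I$ reads
$$F(\lambda)=\bigl(\tilde\Psi(1,\lambda,\lambda^2,0)^\top\bigr)_1+\tilde\Psi_{14}\,q(\lambda)F(\lambda).$$
Here $q(\lambda)=O(\epsilon)$ and $\Theta(1,s)^\top=f(s)(1,s)^\top$. Hence $F(\lambda)=f(s)+O(\epsilon)$.

Apply this first to $j=d+2$ and $s=L+2\omega$. Then $\lambda\ge L+\omega$, so
$$F(L+\omega)\le f_++O(\epsilon)=O(1).$$
For any $j$ and any root $s$ with real part $L$, convexity of the exponential now gives
$$|F(\lambda)-F(s)|\le E\bigl[e^{L\tau}(e^{3\epsilon\tau}-1)\bigr]\le\frac{3\epsilon}{\omega}F(L+\omega)=O(\epsilon).$$
Thus $F(s)=f_j(s)+O(\epsilon)$. For large $\ell_0$, all these errors are at most $H^{-2}$. ∎

Since $F(L)\ge1$ and $Z\le H$, Lemma 14 and (8) give $E_Le^{\omega\tau}\le602$ and
$$E_L\Bigl[(1+\cos\omega\tau)+\sum_{j=1}^d(1-\cos2\nu_j\omega\tau)\Bigr]\le\frac{3(d+1)}{Z}=:\epsilon_0^2 .$$
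By Markov's inequality, $\Pr_L(\omega\tau>8)\le602e^{-8}<1/4$. Likewise, the bracket exceeds $2\epsilon_0^2$ with probability at most $1/2$. There is therefore a value $\varphi\in(0,8]$ of $\omega\tau$ such that
$$|\cos(\varphi/2)|\le\epsilon_0,\qquad|\sin\nu_j\varphi|\le\epsilon_0\quad(j\le d).$$

Recall that $|\sin t|\ge(2/\pi)\operatorname{dist}(t,\pi\mathbb Z)$, and note that $\epsilon_0<1/4$. The first bound places $\varphi/\pi$ within $\epsilon_0$ of an odd integer, which must be $1$ because $0<\varphi/\pi<2.55$. The other bounds then place each $\nu_j$ within $(1+|\nu|)\epsilon_0\le1/3$ of an integer $\hat\nu_j$. The mean value theorem and the definition of $Z$ give
$$|\Pi(\hat\nu)-\Pi(\nu)|\le pB(1+|\nu|)^p\epsilon_0\le1/3 .$$
By (9), $|\Pi(\nu)|\le\sqrt2/3$. Hence the integer $\Pi(\hat\nu)$ has absolute value less than one, so it is zero. This proves Proposition 10. ∎

### 3.4 Proofs of the main results

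*Proof of Theorem 5.* By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there is an integer polynomial $\Pi(a,\nu)$ such that no algorithm decides, given $a\in\mathbb N$, whether $\Pi(a,\cdot)$ has an integer zero.

Assumption 3 implies the hypothesis of Theorem 7, so we can apply Propositions 10 and 9 to $\Pi(a,\cdot)$. If there is an integer zero, the resulting system can be made exponentially mean-square stable. If there is none, it cannot be made stochastically stable. The data $n,N,P,B_i$ do not depend on $a$. The final assertion of the theorem follows from Proposition 9(3). ∎

*Proof of Corollary 6.* Tarski's quantifier elimination [21] reduces feasibility to finding the signs of finitely many rational polynomials in the fixed numbers. The algebraic relations among these numbers form a finitely generated ideal, whose generators can be built into an algorithm. Vanishing is therefore decidable, and nonzero signs can be found by approximation. The conversion would thus decide Problem 2. ∎

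*Proof of Theorem 7.* It is $\exists\mathbb R$-complete to decide whether given integer polynomials $\Pi_1,\dots,\Pi_S$ of degree at most two can be positive simultaneously. This follows from the realizability problem for simple order types [22, 23].

Take $W=1$, $q_1=z^2$, and the scalar tests $2-(1+\theta_*^2)\Pi_a$, where $\theta_*$ is a new parameter. Strict and weak solvability are both equivalent to simultaneous positivity. The degrees are bounded, so Proposition 9 gives a polynomial-time reduction.

Now let $\mu$ be of phase type with rational parameters, and delete its unreachable phases. The pair (mode, phase) is a Markov chain with rational rates. Each phase is occupied with positive probability at time $1$, before the first jump, and the flow up to that time is invertible. Hence $\Sigma$ is exponentially mean-square stable exactly when this Markov jump system is.

By [1], the latter holds exactly when the strict coupled Lyapunov inequalities have a positive definite solution. Treating the gains as unknowns and expressing definiteness by Cholesky factors gives a real feasibility problem of polynomial size. ∎

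## 4. Example

Let $\mu$ be uniform on $(0,1)$. The space $\mathcal Y$ in Lemma 11 consists of the $y^\sharp$ with $y\in H^1(0,1)$ and $y(0)=0$. The two projections are
$$\phi_1=\Bigl(1-\frac{\cosh(1-t)}{\cosh1}\Bigr)^\sharp,\qquad\phi_2=\Bigl(\frac{\sinh t}{\cosh1}\Bigr)^\sharp .$$
Their Gram matrix is
$$\begin{bmatrix}1-\tanh1&1-\operatorname{sech}1\\1-\operatorname{sech}1&\tanh1\end{bmatrix},$$
with eigenvalues approximately $0.9385$ and $0.0615$. Thus $J$ can be taken arbitrarily close to $1$, while $J_1\approx1.0615$. This difference of about six percent forces the controller to use the register $X$ as a clock. The same gain then acts on the signals loaded during the audits.

For this distribution, $F(z)=(e^z-1)/z$, and hence
$$\lim_{L\to\infty}\frac{F(L+2\pi i\nu)}{F(L)}=e^{2\pi i\nu}.$$
Closed-loop poles far in the right half-plane therefore recover the periodicity that the random sojourn time otherwise averages out.

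By contrast, let $\mu$ be exponential with rate one. Then $Ey'(\tau)=Ey(\tau)$ for every polynomial $y$ with $y(0)=0$, so $\phi_1=\phi_2$ and the difference disappears. Conditioning this distribution on $\tau\le T$ changes it by only $e^{-T}$ in total variation. Nevertheless, Theorem 5 applies to the conditioned distribution for every finite $T>0$.

## 5. Conclusion

We have shown that mean-square stabilizability by constant mode-dependent state feedback is undecidable for every sojourn-time distribution whose exponential moments are all finite. For these distributions, every terminating test that certifies only stabilizable systems must miss some stabilizable ones. Among distributions with some finite exponential moment, the problem is $\exists\mathbb R$-hard unless the distribution is exponential.

The systems we construct are large and are not positive, so the results are compatible with the convex design in [9]. Our argument works at the exact stability threshold and does not rule out approximating the optimal decay rate. Positivity-constrained feedback, and distributions with no finite exponential moment, are not treated here.
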